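# Heavy-Tailed Optimistic Reinforcement Learning With a Rescaled Potential: A Short Regret Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider reinforcement learning in communicating Markov decision processes whose rewards have only a finite $p$-th moment, $p\in(1,2]$. We give a short, self-contained proof of the regret bound of Park and Lee for $p$-Heavy-UCRL2. The proof rescales the vector returned by the planner into a bounded potential for the true process, and it sums all error terms with one counting inequality. It needs no optimality theory for the optimistic model, no logarithmic count of episodes, and no inductive summation lemma. The leading constant 20 is preserved, the factor $(SAT)^{1/p}$ improves to $(SA)^{1-1/p}T^{1/p}$, and the bound holds for all horizons at once. We also make the unspecified constant of the original theorem explicit and show that it must depend on the moment bound.

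**INDEX TERMS** Reinforcement learning, heavy-tailed rewards, regret analysis, optimism.

## I. INTRODUCTION

An optimistic reinforcement learning (RL) agent acts as if the best model consistent with its data were true. When rewards are heavy-tailed, the sample mean is too unreliable to define that set of models, and a robust estimator takes its place. Park and Lee [18] combined UCRL2 [6] with the estimator of [14], which uses the moment order $p$ but not the size of the moment. Their main result [18, Theorem 1] states that, with probability at least $1-\delta$, the regret after $T$ rounds is at most

$$20R_\Delta DS\sqrt{AT\log\frac T\delta}+(2C_p+1)(7c)\log\Big(\frac{2SAT}{\delta}\Big)(SAT)^{1/p}. \tag{1}$$

Here $S$ and $A$ count states and actions, $D$ is the diameter, $R_\Delta$ is the range of the mean rewards, $c$ is a tuning parameter, and $C_p$ is an unspecified constant.

The published argument imports most of the analysis of UCRL2, together with results from [14] and [15]. In this paper, we prove (1) for the same algorithm from three short lemmas. Beyond Markov's inequality, the only outside tools are optional stopping and the Hoeffding–Azuma inequality.

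Two observations shorten the argument. First, the planner's value vector need not be small, because a suitable multiple of it is small and still controls the regret. Second, every change of policy can be charged to the sum that already pays for estimating the transitions.

## II. RELATED WORK

The decomposition of regret into confidence widths, a martingale, and a telescoping sum is due to Jaksch, Ortner, and Auer [6], and we keep it. The simplest complete treatment we know is the textbook proof in [12, Ch. 38], for known bounded rewards and an exact planner. We take from [5] and [12] the idea of deriving a span bound from a Bellman inequality. Comparing frozen visit counts with running counts appears in [9], and summing widths after sorting them appears in [10]. Other algorithms achieve better rates for bounded rewards through finer analyses [13], [17], [20].

For heavy tails, robust optimism was introduced for bandits in [8] and extended to Markov decision processes (MDPs) by Zhuang and Sui [15]. See [19] for recent episodic results. The estimator below comes from [14], which builds on [7] and [11]. Our Lemma 1 repeats its exponential-moment argument, along with the union bound behind the $\ell_1$ inequality of [3]. The price of an unknown moment bound is studied in [16] and [21], and our first counterexample uses a rare large reward as those works do.

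We have not found the rescaling in Lemma 2 or the charging step (11) in earlier analyses.

## III. PROBLEM FORMULATION

Playing action $a$ in state $s$ produces a next state with distribution $P_{s,a}$ and a reward $r$ with

$$\mathbb E r=\bar r(s,a)\in[r_{\min},r_{\max}],\qquad \mathbb E|r|^p\le\nu .$$

Given the pair $(s,a)$, this outcome is independent of the past. Let $R_\Delta=r_{\max}-r_{\min}$. For vectors indexed by states, write $qu=\sum_s q(s)u(s)$ and $\mathrm{sp}(u)=\max u-\min u$.

*Definition 1 (Diameter [6]):* The diameter is the least $D\ge1$ such that, for any two distinct states, some stationary policy travels from the first to the second in at most $D$ steps on average.

We assume $D<\infty$. Let $\rho^*$ be the optimal long-run average reward. As in [15], the regret is

$$\Delta(T)=\sum_{t=1}^T\big(\rho^*-\bar r(s_t,a_t)\big). \tag{2}$$

Each summand is at most $\min\{R_\Delta,2\nu^{1/p}\}$.

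Although [18] also introduces a finite-horizon model, its Theorem 1 is analyzed in this average-reward setting, and (2) is the sum $\sum_k\Delta_k$ in its Appendix A. Section V also treats the *realized regret* $T\rho^*-\sum_{t\le T}r_t$.

## IV. METHOD

We recall the estimator and the algorithm. Throughout, $\alpha=1-1/p$.

*Definition 2 ($p$-Robust Estimator [14]):* Let

$$b_p=\Big(\inf_{z>0}\frac{2z+z^2}{z^{2/p}}\Big)^{-p/2},\qquad \psi(x)=\operatorname{sign}(x)\log\big(1+|x|+b_p|x|^p\big).$$

The estimate from samples $Y_1,\dots,Y_n$ is

$$\hat r=\frac{c}{n^{\alpha}}\sum_{i=1}^n\psi\Big(\frac{Y_i}{cn^{1/p}}\Big).$$

The infimum is approached as $z\to(2-p)/(p-1)$, which gives the closed form in [14].

---

**Algorithm 1** $p$-Heavy-UCRL2 [18], with parameters $\delta\in(0,1)$ and $c>0$

For each episode $k=1,2,\dots$, starting at round $t_k$:

1. Let $N_k(s,a)$ be the number of earlier visits to $(s,a)$, or 1 if there are none. Compute the robust estimate $\hat r_k(s,a)$ and the empirical transition distribution $\hat P_k(s,a)$. For an unvisited pair, use 0 and the uniform distribution.
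2. For each pair, set
$$\beta_k=\frac{7c\log(2SAt_k/\delta)}{N_k^{\alpha}},\qquad \gamma_k=\sqrt{\frac{14S\log(2At_k/\delta)}{N_k}},\qquad \tilde r_k=\hat r_k+\beta_k .$$
3. Define $L_ku(s)=\max_{a,q}\{\tilde r_k(s,a)+qu\}$, where $q$ ranges over distributions with $\|q-\hat P_k(s,a)\|_1\le\gamma_k(s,a)$. Starting from $u=0$, iterate $u\leftarrow L_ku$ until $\mathrm{sp}(L_ku-u)<t_k^{-1/2}$. Let $\pi_k(s)$ be a maximizing action in $L_ku(s)$, with ties broken by a fixed rule.
4. Follow $\pi_k$. End the episode when the pair $(s,a)$ about to be played has already been played $N_k(s,a)$ times in it.

---

Step 3 terminates by Lemma 4 in Appendix D. If $r_{\max}$ is known, one may cap $\tilde r_k$ at $r_{\max}$. Our proof applies unchanged to both versions.

### A. COMPARISON WITH THE ANALYSES OF UCRL2 [6], [12]

The table lists the steps of the standard proofs that we replace.

| Task | Standard proofs | This paper |
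|---|---|---|
| Optimism | Near-optimality of extended value iteration [6], or a solution of the optimality equation of the extended MDP [12] | One supermartingale in the true MDP, which also gives the span bound |
| Policy changes | A logarithmic count of episodes, whose cost is then absorbed | One line, (11) |
| Sums of widths | A summation lemma for each pair, then Jensen or Cauchy–Schwarz | The count (10), for all exponents |

### B. COMPARISON WITH THE HEAVY-TAILED ANALYSES [15], [18]

These analyses add a second summation lemma to [6], for the exponent $\alpha$. They also rely on the bound $\mathrm{sp}(u)\le R_\Delta D$, which can fail when $\tilde r_k$ is not capped: unequal bonuses make $u$ nonconstant even if $R_\Delta=0$. Rescaling removes the need for that bound. The count (10) replaces both summation lemmas, and it also handles the early episodes, in which $\beta_k$ may be too small for the unknown $\nu$.

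## V. REGRET ANALYSIS

Define

$$\kappa=\frac{b_p\nu}{c^p},\qquad m=\Big\lceil\frac{\delta e^{\kappa/6}}{SA}\Big\rceil,\qquad \Gamma_T=4\nu^{1/p}SA(m-1)+\mathbb I[R_\Delta D<1]\sqrt{8SAT}.$$

The first part of $\Gamma_T$ pays for the early episodes. The second pays for the planning tolerance, which Algorithm 1 does not scale with the rewards.

*Theorem 1 (Total Regret):* With probability at least $1-\delta/2$, Algorithm 1 satisfies, for all $T\ge2$,

$$\Delta(T)\le 20R_\Delta DS\sqrt{AT\log\frac T\delta}+14pc\log\Big(\frac{2SAT}\delta\Big)(2SA)^{1-1/p}T^{1/p}+\Gamma_T. \tag{3}$$

Appendix A contains the proof. The powers of $SA$ and $T$ in the second term agree with the lower bound of [15]. The theorem of Park and Lee follows directly.

*Corollary 1 (Theorem 1 of [18]):* Each of the following holds with probability at least $1-\delta$.

1. For all $T\ge1$, $\Delta(T)$ is at most (1) with
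$$C_p=\frac52+\frac{4\nu^{1/p}e^{\kappa/6}+3}{14c}.$$
2. If $\kappa\le6\log(SA/\delta)$ and $R_\Delta D\ge1$, then for all $T\ge2$, $\Delta(T)$ is at most (1) with $C_p=p2^{1-1/p}-\frac12<\frac52$.
3. For a fixed $T\ge2$, the realized regret is at most the right side of (3) plus $2(4\nu T/\delta)^{1/p}$.

Appendix B contains the proof. Part 1 places no restriction on $c$ or $\nu$, and its constant is independent of $S,A,D,T$, and $\delta$. Part 2 is essentially the regime used implicitly in [18], whose proof treats the confidence sets as reliable from the first round and charges the planning tolerance to $R_\Delta D$.

The next result shows that (1) cannot be read in either of two stronger ways.

*Proposition 1 (Limits of the Statement):* Fix $p$ and $c$.

1. No $C_p$ independent of $\nu$ makes (1) a valid bound on $\Delta(T)$ for all MDPs.
2. No $C_p$ independent of $\delta$ makes (1) a valid bound on the realized regret, even if it may depend on the MDP.

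Appendix C contains the proof. We do not claim that the dependence on $\nu$ in Corollary 1 is optimal. Part 2 explains why we do not use inequality (19) of [18], which applies the tail bound of the robust estimator to a raw sum of rewards.

## VI. CONCLUSION

The regret bound of $p$-Heavy-UCRL2 follows from a concentration estimate, a bounded potential, and a count of visits. The argument uses only the planner's stopping test, so it applies to any planner that passes that test, with or without knowledge of the reward range. The Q-learning results of [18] are not addressed here.

## APPENDIX A
## PROOF OF THEOREM 1

We first show that the confidence sets hold from round $m$ on. We then bound the regret of one round by the drift of a potential, and finally sum over rounds.

Let $B=R_\Delta D$. Call episode $k$ *valid* if $|\hat r_k-\bar r|\le\beta_k$ and $\|\hat P_k-P\|_1\le\gamma_k$ at every pair.

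We use the Hoeffding–Azuma inequality in the following form [4, Lemma A.7]. If each martingale difference $X_i$ lies in an interval of length $b$ determined by the past, then for $x>0$,

$$\mathbb P\Big(\sum_{i=1}^nX_i>b\sqrt{nx/2}\Big)\le e^{-x}. \tag{4}$$

### A. VALIDITY OF THE CONFIDENCE SETS

*Lemma 1:* With probability at least $1-\delta/4$, every episode with $t_k\ge m$ is valid.

*Proof:* For $z=b_p|x|^p$, the definition of $b_p$ gives $2z+z^2\ge x^2$. Equivalently, $(1+z+|x|)(1+z-|x|)\ge1$. Hence

$$e^{\psi(x)}\le1+x+b_p|x|^p\qquad\text{and}\qquad |x|\le1+b_p|x|^p. \tag{5}$$

Draw in advance an i.i.d. sequence of outcomes for each pair, and reveal the $n$-th outcome at the $n$-th visit. Fix a pair, and let $\hat r$ and $\hat P$ be computed from its first $n\ge1$ outcomes. By (5),

$$\mathbb E\,e^{n^\alpha\hat r/c}\le\Big(1+\frac{\bar r}{cn^{1/p}}+\frac\kappa n\Big)^n\le e^{n^\alpha\bar r/c+\kappa}.$$

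Since $\psi$ is odd, the same holds for $-\hat r$ and $-\bar r$. Put $\bar n=\max\{n,m\}$. Markov's inequality and $e^\kappa\le(SAm/\delta)^6$ give

$$\mathbb P\Big(|\hat r-\bar r|>\frac{7c\log(2SA\bar n/\delta)}{n^\alpha}\Big)\le2e^\kappa\Big(\frac{\delta}{2SA\bar n}\Big)^7\le\frac{\delta}{64SA}\cdot\frac{m^6}{\bar n^7}.$$

Next, $\|\hat P-P\|_1$ is the maximum of $(\hat P-P)\sigma$ over $\sigma\in\{-1,1\}^S$. Applying (4) with $b=2$ to each $\sigma$ gives

$$\mathbb P\Big(\|\hat P-P\|_1>\sqrt{\frac{14S\log(2An/\delta)}n}\Big)\le2^S\Big(\frac\delta{2An}\Big)^{7S}\le\frac{\delta}{64SA}\cdot\frac1{n^7}.$$

By integral comparison, both $\sum_n m^6/\bar n^7$ and $\sum_n n^{-7}$ are at most $7/6$. The total failure probability over all pairs and all $n$ is therefore below $\delta/4$.

If $t_k\ge m$ and a pair has $n\ge1$ earlier visits, then $\bar n\le t_k$. So the two thresholds above are at most $\beta_k$ and $\gamma_k$. For an unvisited pair, $\gamma_k>2$, and the second inequality in (5) gives

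$$|\bar r|\le c(1+\kappa)\le c\big(1+6\log(SAm/\delta)\big)\le\beta_k.\qquad\square$$

*Remark:* In [18], the outer exponent of $b_p$ is printed as $-2/p$ instead of the $-p/2$ of [14]. The printed coefficient lies in $(0,1]$. For any such coefficient, (5) holds with 1 in place of $b_p$, because $1/(1+y)\le1-y+y^p$ for $y\ge0$. All our results then hold with $\kappa=\nu/c^p$.

### B. REGRET OF ONE ROUND

*Lemma 2 (Rescaled Potential):* In a valid episode $k$, there is a vector $h_k$ with entries in $[0,B]$, determined at round $t_k$, such that for every $s$ and $a=\pi_k(s)$,

$$\rho^*-\bar r(s,a)\le P_{s,a}h_k-h_k(s)+2\beta_k(s,a)+B\gamma_k(s,a)+t_k^{-1/2}. \tag{6}$$

*Proof:* Let $u$ be the vector at which step 3 stops, and let $g=\max(L_ku-u)$. Validity gives $\bar r(s,a)+P_{s,a}u\le u(s)+g$ for every pair. So along a trajectory $x_0,x_1,\dots$ of any stationary policy $\pi$ in the true MDP, the process

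$$u(x_n)+\sum_{i<n}\big(\bar r(x_i,\pi(x_i))-g\big)$$

is a supermartingale with bounded increments. For any stopping time $\tau$ with finite mean, optional stopping yields

$$\mathbb E\,u(x_\tau)-u(x_0)\le\mathbb E\sum_{i<\tau}\big(g-\bar r(x_i,\pi(x_i))\big). \tag{7}$$

We use (7) twice. Take an optimal policy and $\tau=n$, divide by $n$, and let $n\to\infty$. This gives $g\ge\rho^*\ge r_{\min}$. Then take a fastest policy from a minimizer of $u$ to a maximizer, with $\tau$ the arrival time. This gives $\mathrm{sp}(u)\le(g-r_{\min})D$.

Let $\lambda\in[0,1]$ be the least number with $\lambda(g-r_{\min})=\rho^*-r_{\min}$, and set

$$h_k=\lambda(u-\min u).$$

Then $0\le h_k\le(\rho^*-r_{\min})D\le B$. Since $\bar r\ge r_{\min}$ and $\lambda\le1$,

$$\rho^*-\bar r(s,a)=\lambda(g-r_{\min})-\big(\bar r(s,a)-r_{\min}\big)\le\lambda\big(g-\bar r(s,a)\big). \tag{8}$$

Let $a=\pi_k(s)$ and $q$ attain the maximum in $L_ku(s)$. The stopping test gives $g\le L_ku(s)-u(s)+t_k^{-1/2}$, and validity gives $\tilde r_k\le\bar r+2\beta_k$. Thus

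$$g-\bar r(s,a)\le qu-u(s)+2\beta_k(s,a)+t_k^{-1/2}. \tag{9}$$

Insert (9) into (8), and use $\lambda\le1$ and $\lambda(qu-u(s))=qh_k-h_k(s)$. This gives (6), because

$$(q-P_{s,a})h_k=(q-P_{s,a})\Big(h_k-\frac B2\Big)\le\frac B2\|q-P_{s,a}\|_1\le B\gamma_k(s,a).\qquad\square$$

### C. COUNTING VISITS

Let $k(t)$ be the episode containing round $t$, and let $N(t)=N_{k(t)}(s_t,a_t)$. Note that $N(t)\le t_{k(t)}$.

*Lemma 3:* For $x\ge0$ and $0<\theta<1$,

$$\#\{t:N(t)\le x\}\le2SAx,\qquad \sum_{t=1}^TN(t)^{-\theta}\le\frac{(2SA)^\theta\,T^{1-\theta}}{1-\theta}, \tag{10}$$

$$k(T)\le1+\sum_{t=1}^TN(t)^{-1/2}. \tag{11}$$

*Proof:* A pair is played at most $N_k$ times before episode $k$ and at most $N_k$ times during it. So a round with $N(t)\le x$ is among the first $2x$ visits to its pair, which proves the first claim.

Consequently, the $i$-th smallest of $N(1),\dots,N(T)$ is at least $i/(2SA)$. The second claim follows from $\sum_{i\le T}i^{-\theta}\le T^{1-\theta}/(1-\theta)$.

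Finally, in each completed episode some pair is played exactly $N_k$ times. Those rounds contribute $\sqrt{N_k}\ge1$ to the sum in (11). $\square$

### D. COMBINING THE RESULTS

Write $\Lambda=\log(T/\delta)$ and $\iota=\log(2SAT/\delta)$. If $2\le T\le100A$, then $\Delta(T)\le R_\Delta T\le10R_\Delta\sqrt{AT}$, and (3) holds because $\Lambda>1/4$. So let $T>100A$, which gives $\Lambda>4$ and $\log(2AT/\delta)\le2\Lambda$.

Set $h_k=0$ in invalid episodes, and let

$$X_t=P_{s_t,a_t}h_{k(t)}-h_{k(t)}(s_{t+1}).$$

The history up to $s_t$ determines $a_t$ and $h_{k(t)}$. Hence the $X_t$ are martingale differences to which (4) applies with $b=B$. The bound $\sum_{t\le T}X_t\le B\sqrt{2T\Lambda}$ fails with probability at most $(\delta/T)^4$, and these probabilities sum to less than $\delta/4$ over $T\ge2$. So with probability at least $1-\delta/2$, this bound holds for every $T\ge2$ and the event of Lemma 1 occurs. We work on that event.

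A round of an invalid episode has $N(t)\le t_{k(t)}\le m-1$. By (10), such rounds cost at most $2\nu^{1/p}\cdot2SA(m-1)$ in total.

In all other rounds we apply (6), writing

$$P_{s_t,a_t}h_k-h_k(s_t)=X_t+h_k(s_{t+1})-h_k(s_t).$$

The last difference telescopes to at most $B$ per episode. Using (11) and $t_{k(t)}^{-1/2}\le N(t)^{-1/2}$, we obtain

$$\begin{aligned}\Delta(T)\le{}&4\nu^{1/p}SA(m-1)+B\big(\sqrt{2T\Lambda}+1\big)+14c\iota\sum_{t\le T}N(t)^{-\alpha}\\&+\big(B\sqrt{28S\Lambda}+B+1\big)\sum_{t\le T}N(t)^{-1/2}.\end{aligned}$$

By (10), the two sums are at most $p(2SA)^\alpha T^{1/p}$ and $\sqrt{8SAT}$. In the last line, use $1\le B+\mathbb I[B<1]$. The terms without a factor $B$ then give the last two terms of (3). The remaining terms total

$$B\Big(\sqrt{2T\Lambda}+1+\sqrt{224}\,S\sqrt{AT\Lambda}+2\sqrt{8SAT}\Big)\le(2+15+3)\,BS\sqrt{AT\Lambda},$$

which is the first term of (3). $\square$

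## APPENDIX B
## PROOF OF COROLLARY 1

Since $p\le2$, we have $(SA)^{1-1/p}\le(SA)^{1/p}$. Part 2 follows, because $\Gamma_T=0$ under its hypotheses.

For part 1 with $T\ge2$, use $14p2^{1-1/p}<42$, $\iota>1$, and

$$\Gamma_T\le4\nu^{1/p}e^{\kappa/6}+3(SAT)^{1/p}.$$

For $T=1$, we have $\iota>1/2$, so the second term of (1) exceeds $2\nu^{1/p}\ge\Delta(1)$.

For part 3, the martingale differences $Z_t=\bar r(s_t,a_t)-r_t$ satisfy $\mathbb E|Z_t|^p\le2^p\nu$. The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum_tZ_t|^p\le2\sum_t\mathbb E|Z_t|^p$ for martingale differences and $1\le p\le2$. By Markov's inequality, $\sum_{t\le T}Z_t$ exceeds $2(4\nu T/\delta)^{1/p}$ with probability at most $\delta/2$. A union bound with Theorem 1 finishes the proof. $\square$

## APPENDIX C
## PROOF OF PROPOSITION 1

Take $S=A=2$, and let every action switch the state, so that $D=1$.

*Part 1.* Let $\delta=1/2$, and fix $T$ with $40\sqrt{2T\log(2T)}\le T/4$. When all observed rewards are zero, the algorithm plays some action $a$ at most $T/2$ times in the first $T$ rounds. Let $a$ pay $4Ty$ with probability $1/(4T)$ and zero otherwise, and let the other action always pay zero. Then $\rho^*=R_\Delta=y$.

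With probability at least $3/4$, the first $T$ rewards are all zero, and then $\Delta(T)\ge yT/2$. The first term of (1) is at most $yT/4$. So the second term must be at least $yT/4$ for every $y>0$, which is impossible with a fixed $C_p$.

*Part 2.* Let every pair pay $-W$, where $\mathbb P(W>x)=x^{-3}$ for $x\ge1$. Then $R_\Delta=0$ and $\rho^*=-3/2$, and we may take $\nu=3$.

At $T=2$, the realized regret is $W_1+W_2-3\ge W_1-2$. For $\delta\le1/2$, it exceeds $(2\delta)^{-1/3}-2$ with probability at least $2\delta$. With a fixed $C_p$, however, (1) is $O(\log(1/\delta))$ as $\delta\to0$. $\square$

## APPENDIX D
## TECHNICAL LEMMA

The following lemma is needed only to know that Algorithm 1 is well defined. It replaces the appeal to [6, Theorem 7] with a version of the classical overlap argument for span contraction [2].

*Lemma 4:* Let $\eta=\min\{1,\min_{s,a}\gamma_k(s,a)/2\}>0$. For all vectors $u,w$,

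$$\mathrm{sp}(L_ku-L_kw)\le(1-\eta)\,\mathrm{sp}(u-w).$$

In particular, step 3 terminates.

*Proof:* Fix a pair, and put $\theta=\min\{1,\gamma_k/2\}\ge\eta$. For a distribution $q$,

$$\|q-\hat P_k\|_1=2-2\sum_{s'}\min\{q(s'),\hat P_k(s')\}.$$

So the admissible $q$ are exactly the vectors $q'+\theta\mu$, where $0\le q'\le\hat P_k$ has mass $1-\theta$ and $\mu$ is any distribution. Hence $\max_qqu=\theta\max u+\max_{q'}q'u$.

It follows that $Fu=L_ku-\eta\max u$ is monotone in $u$, and that $F(u+x)=Fu+(1-\eta)x$ for scalars $x$. Applying $F$ to $w+\min(u-w)\le u\le w+\max(u-w)$ gives the inequality, since $\mathrm{sp}(Fu-Fw)=\mathrm{sp}(L_ku-L_kw)$. Thus the span tested in step 3 decays geometrically. $\square$
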